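# Sliding Dataloops: Partial Gaussian Denoising with Lipschitz Models in Polylogarithmically Many Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained on noisy data can restore that data and then be retrained on the result. We prove that a variant of this loop converges geometrically from any Lipschitz initialization, without clean samples and despite learning errors. The variant trains each noise level on data restored to just below that level. Suppose the data carry Gaussian noise of variance $t$, the target variance is $s\in(0,t)$, and the score models are $(L/\tau)$-Lipschitz at variance $\tau$. If approximation and training errors are at most $\eta$, then $O(\log^2(1/\eta))$ loops reach KL error $\widetilde O(\eta^{\theta/2})$, where $\theta=(s/t)^{O(L)}$. Further loops preserve this bound. The bound depends on the dimension only through $\eta$ and the initial error, and the data distribution need only have a second moment. For bounded data and finite classes of bounded denoisers, the loop can reuse one dataset of polynomial size and needs polylogarithmically many least-squares fits. In contrast, Expectation-Maximization with exact learning can need polynomially many loops. We also show that no method can avoid a sample complexity exponent that grows exponentially in $L$.

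## 1 Introduction

Generative models are increasingly trained on data that other generative models have produced or repaired. Repeating this process can destroy the learned distribution (Shumailov et al., 2024), but it can also help. Rodriguez-Munoz et al. (2026a) introduced Ambient Dataloops, in which a diffusion model partially denoises its training set and is then retrained on it. They report gains for images and proteins.

Their analysis shows that restoration helps if the model already has accurate scores at the noise levels it restores through. But those are the scores that the loop is meant to learn, and the noisy samples provide no regression targets for them. This leaves a basic question: *can a model that starts out wrong below the noise level of its data correct itself by training on its own restorations?*

We show that it can, using a modified schedule that we call **Sliding Dataloops**. We consider Gaussian noise, a fixed positive target noise level, Lipschitz models, and exact simulation of the reverse diffusion.

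- **Convergence (Theorem 4.1).** Up to additive approximation, training and truncation terms, each loop contracts a weighted score error. This holds for every Lipschitz starting model and every data distribution with a second moment. If approximation and training errors are at most a suitable power of $\varepsilon$, then $O(\log^2(1/\varepsilon))$ loops give accuracy $\varepsilon$.
- **One dataset suffices (Theorem 4.2).** For bounded data, the loop runs on a single dataset of polynomial size, using polylogarithmically many least-squares fits. The class can be any finite set of bounded Lipschitz denoisers that contains a sufficiently accurate one.
- **Separation and limits (Theorem 4.3).** On an explicit example, loops that train exactly on one restored noise level at a time need $\varepsilon^{-\Omega(1)}$ iterations. This includes Expectation-Maximization (EM). The same example shows that the exponent in the sample complexity must grow exponentially with the Lipschitz constant.

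## 2 Background and Related Work

**Diffusion models.** We index noise levels by variance. Let $X_0\sim p_0$ on $\mathbb R^d$ and $X_\tau=X_0+\mathsf B_\tau$, where $\mathsf B$ is a Brownian motion. Write $p_\tau$ for the law of $X_\tau$. By Tweedie's formula, its score is
$$b^*(y,\tau)=\nabla\log p_\tau(y)=\mathbb E[X_0-y\mid X_\tau=y]/\tau .$$
A score model $b$ restores a sample $X^b_t\sim p_t$ by running the reverse diffusion
$$dX^b_{t-v}=b(X^b_{t-v},t-v)\,dv+d\bar{\mathsf B}_v. \tag{1}$$
We write $\rho^b_\tau$ for the law of $X^b_\tau$. For $b=b^*$, this law is $p_\tau$.

**Learning from noisy data.** Samples at level $\ell$ provide regression targets at every level $\tau>\ell$: one adds noise $\sqrt{\tau-\ell}\,Z$ and regresses on $-Z/\sqrt{\tau-\ell}$. Up to parametrization and weighting, this is the Ambient objective of Daras et al. (2024). Daras et al. (2025) approximately reduce unknown corruptions to this case by adding noise. Below the level of the data, exact consistency relations can identify the score (Daras et al., 2024; Kruse et al., 2026). Other methods alternate full restoration with retraining (Rozet et al., 2024; Lu et al., 2025; Hosseintabar et al., 2025; Modi et al., 2025). Rodriguez-Munoz et al. (2026b) instead transport the data towards a small clean sample.

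**Sources of our techniques.** Exponential weights that turn an ill-posed evolution into a globally convergent iteration come from Carleman methods for PDEs (Klibanov and Yagola, 2019; Nguyen, 2022). Those methods minimize a PDE residual, whereas our loop only performs denoising regression. Lemma B.1 is a shifted change of measure, in the spirit of Altschuler and Chewi (2023). Lemma B.2 uses the Gaussian change of variables formula (Ramer, 1974). Baliga (2026) uses a closely related perturbation to compare Fisher information with entropy along the heat flow. We also use greedy approximation (Jones, 1992) and an EM inequality of the type proved by Csiszár and Tusnády (1984).

## 3 Method

**Problem Setting.** We observe samples from $p_t$ and want to restore them to $p_s$, where $0<s<t$. Fix $L\ge1$. An *$L$-model* is a measurable map $b:\mathbb R^d\times[s/2,t]\to\mathbb R^d$ such that $b(\cdot,\tau)$ is $(L/\tau)$-Lipschitz and $b(0,\cdot)$ is bounded. Any denoiser $y+\tau b(y,\tau)$ with Lipschitz constant $L-1$ meets the Lipschitz condition. A model need not be a gradient field or be consistent across levels. With $\|\cdot\|_\tau$ denoting the $L^2(p_\tau)$ norm at level $\tau$, its error is
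$$\operatorname{Err}(b)=\int_{s/2}^t\|b-b^*\|_\tau^2\,d\tau .$$

**Algorithm.** Let $\beta$ be a small absolute constant, fixed in Appendix B.4. Put
$$\alpha=L/\beta,\qquad \theta=(s/t)^\alpha .$$
Given a resolution $M\ge4/\theta$, we label noise levels by a real index $m$:
$$\tau(m)=t\,(m/M)^{1/\alpha},\qquad h(m)=\tau(m)-\tau(m-1),\qquad m_0=\theta M/2 .$$
Thus $\tau(M)=t$, $\tau(\theta M)=s$, $\tau(m_0)\ge s/2$ and $m_0\ge2$. Starting from an $L$-model $b_0$, we alternate two steps.

- **Dataset Restoration.** Run (1) from the original noisy data, using the current model $b$.
- **Model Training.** Train level $\tau(m)$ on the data restored to level $\tau(m-1)$. The loss of a new model $c$ is
$$\mathcal L_b(c)=\int_{m_0+1}^{M}e^{m-M}\tau'(m)\;\mathbb E\Big|\,c\big(X^b_{\tau(m-1)}+\sqrt{h(m)}\,Z,\ \tau(m)\big)+\frac{Z}{\sqrt{h(m)}}\Big|^2dm, \tag{2}$$
where $Z$ is an independent standard Gaussian. Below level $\tau(m_0+1)$, the model stays equal to $b_0$.

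Appendix A gives the version for a finite dataset.

**Comparison with Ambient Dataloops and EM.** In each loop, both methods restore a sample to one level, which we call the floor, and use it to train all higher levels. EM puts the floor at zero, and Ambient Dataloops lowers it gradually. In (2), the floor slides with the level being trained. The sampler and the regression targets are unchanged.

**Potential limitations.** We prove nothing for $s=0$. The constant $1/\beta$ from our proof is large, so the results describe scaling and do not give practical hyperparameters. We count calls to a regression oracle and do not analyze gradient descent. We report no experiments.

## 4 Theoretical Results

**Setting.** We compare the learner with a reference $L$-model $f$, such as the best member of its class. The algorithm does not know $f$. We require that each $b_{k+1}$ is an $L$-model, equals $b_0$ below level $\tau(m_0+1)$, and gains at most $\eta$ from a small step towards $f$:
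$$\mathcal L_{b_k}(b_{k+1})\le\mathcal L_{b_k}\big((1-a)b_{k+1}+af\big)+\eta,\qquad a=\beta/M. \tag{3}$$
This holds if $b_{k+1}$ minimizes (2) to within $\eta$ over a convex class containing $f$. It also holds if $b_{k+1}$ estimates the scores of its own training distributions with weighted squared error at most $\eta$. The errors may otherwise be adversarial.

**Prior results.** Existing guarantees for restoration loops take the following forms.

- Rodriguez-Munoz et al. (2026a, Lemma 4.2) bound the error of one restoration in terms of the score error at the lower levels. They do not show that this score error decreases.
- With exact learning, Lu et al. (2025) obtain error $O(k^{-1/2})$ for each value of the characteristic function, at the best of $k$ iterates.
- Hosseintabar et al. (2025) obtain KL error $O(1/k)$ at the observation level, plus a learning error measured under the unknown clean law.
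- Hosseintabar et al. (2025) and Modi et al. (2025) obtain geometric KL rates by assuming that clean KL is at most a constant times noisy KL. The example in Appendix B.6 shows that Lipschitz scores imply no such dimension-free constant.

**Improved results through sliding.** Our main theorem gives geometric convergence without a condition number or a warm start.

**Theorem 4.1 (Global convergence).** *Let $p_0$ have a finite second moment. Let $b_0$ and $f$ be $L$-models with $\operatorname{Err}(b_0)\le\Gamma$ and $\operatorname{Err}(f)\le\eta$. Set $M=\log(\Gamma/\eta)$, and suppose that $M\ge4/\theta$ and that every loop satisfies (3). Then, for every $k\ge8M^2$,*
$$\mathrm{KL}\big(\rho^{b_k}_s\,\|\,p_s\big)+\int_s^t\|b_k-b^*\|_\tau^2\,d\tau\ \le\ C\,M^2\,\Gamma\,\Big(\frac\eta\Gamma\Big)^{\theta/2}, \tag{4}$$
*where $C$ is an absolute constant.*

The initial model could come from a small clean set, or it could be arbitrary. Since (4) holds for all large $k$, errors do not accumulate. The true score need not be Lipschitz. It only has to be close in $L^2$ to a Lipschitz model.

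The proof, in Appendices B.1–B.4, rests on a balance of constants. Restoration turns integrated squared score error into relative entropy $K$, with a factor $1/2$. Retraining turns $K$ back into squared score error, with a factor $2/(eh)$. Moving up one index changes the weight in (2) by $e$, and the weight decays over an interval of length about $h$. The product of these four factors is one. Because $h$ grows as the noise decreases, the product in fact falls below one by a margin of order $1/m$. This margin absorbs all the nonlinear error terms.

**Learning Errors.** Condition (3) can be met, up to a term that the contraction absorbs, with a nonconvex class and no fresh data. We normalize $t=1$.

**Theorem 4.2 (One dataset, any finite class).** *Let $p_0$ be supported in the centered ball of radius $R\ge1$. Let $\mathcal F$ be a finite set of $L$-models whose denoisers $y+\tau b(y,\tau)$ take values in that ball. There is a constant $C_*$, depending only on $L$ and $s$, such that the following holds for $\varepsilon,\delta\in(0,1/2)$. Suppose that*
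$$\min_{f\in\mathcal F}\operatorname{Err}(f)\le\frac1{C_*}\Big(\frac{\varepsilon}{R^2}\Big)^{4/\theta},\qquad n\ge C_*\,d\,\Big(\frac{R^2}{\varepsilon}\Big)^{9/\theta}\log\frac{|\mathcal F|}{\delta}.$$
*Run Algorithm 1 on $n$ independent samples from $p_1$, with a suitable $M\le C_*\log(R/\varepsilon)$. With probability at least $1-\delta$, its output makes the left side of (4) at most $\varepsilon$. It uses $O(M^2)$ loops and $O(M^4)$ weighted least-squares fits over $\mathcal F$.*

See Appendix B.5 for the proof. If the samples come from a law within total variation $\delta/n$ of $p_1$, a coupling shows that the failure probability grows by at most $\delta$. This covers corruptions that added noise hides to that accuracy.

**Lower bounds.** A *single-floor loop* starts from the exact score $b_0$ of some distribution and uses floors $t>\ell_1\ge\ell_2\ge\dots\ge0$. Loop $k$ restores $p_t$ to level $\ell_k$ with $b_{k-1}$, giving a law $\nu_k$. The model $b_k$ is the exact score of $\nu_k*\mathcal N(0,(\tau-\ell_k)I)$ for $\tau>\ell_k$, and equals $b_0$ below $\ell_k$.

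Zero floors give population EM. Geometrically decreasing floors give an idealization of Ambient Dataloops with infinite noisy data, no clean data and no generalization across levels.

**Theorem 4.3.** *Fix $L\ge1$ and $0<s<t$, and let $\lambda=\exp\big(L(1-s/t)/12\big)>1$. For all sufficiently small $\varepsilon$, there are laws $p_0,\pi_0$ on a hypercube of dimension $O(\log(1/\varepsilon))$, whose scores are $L$-models, with the following properties. Constants depend only on $L,s,t$.*

1. *A single-floor loop started from the score of $\pi$ and run on $p_t$ needs $\Omega(\varepsilon^{1-\lambda})$ loops to reach $\mathrm{KL}(\rho^{b_k}_s\|p_s)\le\varepsilon$. For EM, every iterate is an $L$-model.*
2. *Suppose a procedure takes $n$ samples from $q_t$ and returns a Markov kernel $\mathsf K$. If $\mathrm{KL}(q_t\mathsf K\|q_s)\le\varepsilon$ with probability at least $2/3$ for both $q=p$ and $q=\pi$, then $n=\Omega(\varepsilon^{-\lambda})$.*

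See Appendix B.6 for the proof. On this example, Theorem 4.1 applies with $f=b^*$ and $\Gamma=O(\log(1/\varepsilon))$. With the same initialization and a learner that minimizes over all $L$-models, Sliding Dataloops needs $O(\log^2(1/\varepsilon))$ loops, exponentially fewer than EM.

For $s=t/2$, part 2 and Theorem 4.2 show that the worst-case sample complexity scales as $(1/\varepsilon)^{\exp(\Theta(L))}$.

## 5 Conclusions and Future Work

A Lipschitz diffusion model can learn scores below the noise level of its data by regression on its own restorations, provided its class approximates those scores well. The choice of which restorations train which level can change the number of loops exponentially. It remains open to find the best constant in the exponent, to treat other corruptions, and to test the sliding floor in practice.

## A Sliding Dataloops Training Algorithm

**Algorithm 1.** The inputs are samples $y_1,\dots,y_n$, a class $\mathcal F$, any $b_0\in\mathcal F$, and $M$. Set $a=\beta/M$ and $N=\lceil C'M^2\rceil$, where $C'$ is a large absolute constant. For $k=0,\dots,\lceil16M^2\rceil-1$:

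1. For each $i$, draw $m_i$ uniformly from $[m_0+1,M]$. Restore $y_i$ to level $\tau(m_i-1)$ with $b_k$, obtaining $x_i$. Draw a standard Gaussian $Z_i$. All this randomness is fresh in each loop.
2. With weights $\omega_i=(M-m_0-1)e^{m_i-M}\tau'(m_i)$, form
$$\widehat{\mathcal L}(c)=\frac1n\sum_i\omega_i\Big|c\big(x_i+\sqrt{h(m_i)}Z_i,\tau(m_i)\big)+Z_i/\sqrt{h(m_i)}\Big|^2 .$$
3. Set $c_0=b_k$. For $j<N$, let $c_{j+1}$ minimize $\widehat{\mathcal L}$ among $c_j$ and the models $(1-a)c_j+af'$ with $f'\in\mathcal F$. This takes one least-squares fit over $\mathcal F$. Updates apply only at levels $\tau\ge\tau(m_0+1)$.
4. Set $b_{k+1}=c_j$ for the $j<N$ that minimizes $\widehat{\mathcal L}(c_j)-\widehat{\mathcal L}(c_{j+1})$.

Return the last model.

## B Theoretical Results from Section 4

Throughout, $\beta\le1/32$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The letter $C$ denotes absolute constants. Until $\beta$ is fixed in B.4, they do not depend on $\beta$.

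### B.1 Standard facts

**(F1) Time reversal** (Föllmer, 1985; Haussmann and Pardoux, 1986). Let $Y_r=Y_\ell+\mathsf B_{r-\ell}$ for $\ell\le r\le r_1$, with $Y_\ell$ square integrable and independent of $\mathsf B$. Put $\sigma_r=\mathbb E[(Y_\ell-Y_r)/(r-\ell)\mid Y_r]$. Then
$$\bar{\mathsf B}_v=Y_{r_1-v}-Y_{r_1}-\int_{r_1-v}^{r_1}\sigma_r\,dr$$
is a Brownian motion in the filtration of the reversed process. In particular, it is independent of $Y_{r_1}$. If $Y_\ell$ is added to the filtration, the same holds with the bridge drift $(Y_\ell-Y_r)/(r-\ell)$ in place of $\sigma_r$.

Let $Y^c$ solve (1) for an $L$-model $c$, started from $Y_{r_1}$ at level $r_1$ and driven by $\bar{\mathsf B}$. Grönwall's and Minkowski's inequalities give
$$\|Y^c_r-Y_r\|_2\le\int_r^{r_1}(r'/r)^L\,\|c(Y_{r'},r')-\sigma_{r'}\|_2\,dr'. \tag{5}$$

**(F2) Entropy of a drift** (Föllmer, 1985; Lehec, 2013). Let $\mathsf B$ be a Brownian motion in some filtration, and let $w$ be progressively measurable. The law of $\mathsf B+\int w$ has relative entropy at most $\frac12\mathbb E\int|w|^2$ with respect to Wiener measure.

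**(F3) Variational inequality.** If $\Phi$ is $\mu$-integrable, then $\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\Phi$. In particular, if $\nu$ is Gaussian with covariance at most $vI$, the means of $\mu$ and $\nu$ differ by at most $\sqrt{2v\,\mathrm{KL}(\mu\|\nu)}$.

### B.2 The restoration step

For an $L$-model $b$ and $m\in[m_0,M]$, define
$$u_b(m)=\sqrt{\tau'(m)}\,\|b-b^*\|_{\tau(m)},\qquad U_b(m)=\int_m^Mu_b,$$
$$\mathcal E(b)=\int_{m_0}^Me^{m-M}u_b^2\,dm,\qquad \mathcal D(b)=\int_{m_0}^Me^{m-M}\frac{u_b^2}{m}\,dm .$$
Then $\mathcal E/M\le\mathcal D\le\mathcal E\le\operatorname{Err}$.

For either weight $\omega=e^{m-M}$ or $\omega=e^{m-M}/m$, we have $\omega'\ge\omega/2$. Integration by parts gives $\int\omega U_b^2\le2\int\omega'U_b^2\le4\int\omega U_bu_b$. By Cauchy–Schwarz,
$$\int\omega U_b^2\le16\int\omega u_b^2,\qquad \int\omega U_bu_b\le4\int\omega u_b^2. \tag{6}$$
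Put $\hat u_b=u_b+2\beta U_b/m$. Expanding the square and using (6),
$$\int_{m_0}^Me^{m-M}(\hat u_b^2-u_b^2)\,dm\le(16\beta+32\beta^2)\mathcal D(b)\le17\beta\,\mathcal D(b). \tag{7}$$

We couple $X^b$ with the true process $X$. Start it at $X_t$, and drive it by the Brownian motion $\bar{\mathsf B}$ that (F1) associates with $X$. Then $\Delta_\tau=X^b_\tau-X_\tau$ is a function of $(X_r)_{\tau\le r\le t}$. Define
$$W(m)=\|\Delta_{\tau(m)}\|_2,\qquad K(m)=\mathrm{KL}\big(\operatorname{Law}(X_0,X^b_{\tau(m)})\,\big\|\,\operatorname{Law}(X_0,X_{\tau(m)})\big).$$
Keeping $X_0$ in the relative entropy lets us work with Gaussian reference measures, whatever $p_0$ is.

**Lemma B.1.** *For $m\in[m_0,M]$, we have $W(m)\le\sqrt{\tau'(m)}\,U_b(m)$ and $2K(m)\le\int_m^M\hat u_b^2$.*

*Proof.* By (5),
$$W(m)\le\int_m^M(j/m)^\beta\sqrt{\tau'(j)}\,u_b(j)\,dj .$$
Here $\tau'(j)/\tau'(m)=(j/m)^{1/\alpha-1}$, and $\beta+(1/\alpha-1)/2\le0$. This proves the first bound.

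Now condition on $(X_0,X_t)$. In reverse time, $X$ solves the linear equation with drift $(X_0-X_\tau)/\tau$, driven by the second Brownian motion of (F1). The process $\Delta$ has reverse-time derivative $b(X^b_\tau,\tau)-b^*(X_\tau,\tau)$. Hence $X^b$ solves the same linear equation with the additional adapted drift
$$w_\tau=b(X^b_\tau,\tau)-b^*(X_\tau,\tau)+\Delta_\tau/\tau .$$
By (F2) and data processing, $2K(m)\le\int_{\tau(m)}^t\|w_\tau\|_2^2\,d\tau$. Also $\|w_\tau\|_2\le\|b-b^*\|_\tau+2L\|\Delta_\tau\|_2/\tau$. The second bound follows from the first and from $L\tau'(j)/\tau(j)=\beta/j$. ∎

### B.3 The training step

Fix $m\in[m_0+1,M]$ and put $j=m-1\ge2$. In this subsection,
$$\ell=\tau(j),\quad \tau=\tau(m),\quad h=\tau-\ell,\quad \Lambda=L/\ell,\quad \xi=\beta/j,\quad K=K(j),\quad W=W(j).$$
The schedule satisfies
$$h/\ell\le\Lambda h\le\xi,\qquad \tau'(j)\le2h,\qquad \tau'(m)/h\le1-\frac1{6j}. \tag{8}$$
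The first two claims follow from $\tau'(m)\le h\le\tau'(j)\le(m/j)\tau'(m)$. For the last, convexity of $\tau'$ gives $h\ge\tau'(m-\frac12)$. Therefore $\tau'(m)/h\le(1-\frac1{2m})^{1/2}\le1-\frac1{6j}$.

Write $X=X_\ell$, $\tilde X=X^b_\ell$ and $\tilde Y=\tilde X+\sqrt hZ$. We compare the actual regression target $S$ with the target $T$ that a clean sample would provide:
$$S=-Z/\sqrt h,\qquad T=(X_0-\tilde Y)/\tau .$$
For any $2\Lambda$-Lipschitz field $g$, comparing $\tilde Y$ with $X+\sqrt hZ\sim p_\tau$ gives
$$\big|\,\|g(\tilde Y)\|_2-\|g\|_\tau\big|\le2\xi W/h. \tag{9}$$

The leading constants in the next lemma are the ones that make the loop contract.

**Lemma B.2.** *For every $2\Lambda$-Lipschitz field $g$,*
$$\mathbb E\big[g(\tilde Y)\cdot(S-T)\big]\le\frac K{eh}+\frac12\|g\|_\tau^2+C\xi\Big(\|g\|_\tau^2+\frac{W^2}{h^2}\Big).$$

*Proof.* Let $\bar g(x)=\mathbb E\,g(x+\sqrt hZ)$, so that $\partial_i\bar g(x)=\mathbb E[g(x+\sqrt hZ)Z_i]/\sqrt h$. Put $V=eh(\ell/\tau)\bar g$. Since $S-T=(\ell/\tau)\big[(\tilde X-X_0)/\ell-Z/\sqrt h\big]$,
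$$eh\,\mathbb E\big[g(\tilde Y)\cdot(S-T)\big]=\mathbb E\big[V(\tilde X)\cdot(\tilde X-X_0)/\ell-\operatorname{div}V(\tilde X)\big].$$

We have $\|\nabla V\|_{\rm op}\le2e\xi\le\frac12$, so $x\mapsto x-V(x)$ is a diffeomorphism. For a matrix with $\|A\|_{\rm op}\le\frac12$, the power series of the logarithm and the bound $|\operatorname{tr}A^i|\le\|A\|_{\rm op}^{i-2}|A|_F^2$ for $i\ge2$ give
$$\log\det(I-A)\ge-\operatorname{tr}A-\big(\tfrac12+\|A\|_{\rm op}\big)|A|_F^2 .$$
If $\varphi$ is the density of $\mathcal N(x_0,\ell I)$, then $\int\varphi(x-V(x))\det(I-\nabla V(x))\,dx=1$. Consequently $\mathbb E\,e^{\Phi(X_0,X)}\le1$, where
$$\Phi(x_0,x)=\frac{V(x)\cdot(x-x_0)}\ell-\operatorname{div}V(x)-\frac{|V(x)|^2}{2\ell}-\big(\tfrac12+2e\xi\big)|\nabla V(x)|_F^2 .$$
This function has at most quadratic growth, so (F3) gives $\mathbb E\,\Phi(X_0,\tilde X)\le K$. Dividing by $eh$ and using Jensen's inequality,
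$$\mathbb E\big[g(\tilde Y)\cdot(S-T)\big]\le\frac K{eh}+\frac{e\xi}2\|g(\tilde Y)\|_2^2+\big(\tfrac12+2e\xi\big)\,eh\,\frac{\ell^2}{\tau^2}\,\mathbb E|\nabla\bar g(\tilde X)|_F^2. \tag{10}$$

We first bound the last expectation with $X$ in place of $\tilde X$. Given $X_0=x_0$, expand $g$ in the orthonormal Hermite basis of $\mathcal N(x_0,\tau I)$. Smoothing maps a basis element of degree $i$ to $(\ell/\tau)^{i/2}$ times the corresponding element for $\mathcal N(x_0,\ell I)$. The gradients of the latter elements are orthogonal, with squared norm $i/\ell$. Averaging over $X_0$,
$$\mathbb E|\nabla\bar g(X)|_F^2\le\sup_{i\ge0}\frac i\ell\Big(\frac\ell\tau\Big)^i\|g\|_\tau^2\le\frac{\|g\|_\tau^2}{e\ell\log(\tau/\ell)}\le\frac{\tau\|g\|_\tau^2}{e\ell h}.$$

Next, Bessel's inequality for the orthonormal variables $Z_1,\dots,Z_d$ gives
$$|\nabla\bar g(x)-\nabla\bar g(x')|_F^2\le h^{-1}\,\mathbb E|g(x+\sqrt hZ)-g(x'+\sqrt hZ)|^2\le4\Lambda^2|x-x'|^2/h .$$
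Together these bounds give
$$\sqrt{eh}\,\frac\ell\tau\,\big(\mathbb E|\nabla\bar g(\tilde X)|_F^2\big)^{1/2}\le\|g\|_\tau+4\xi W/h .$$
Substitute this and (9) into (10), and expand. ∎

We next show that the reference model remains a good denoiser on restored data. Put
$$\zeta(r)=\|f-b^*\|_r,\qquad z=z(m)=\zeta(\ell)+\zeta(\tau)+\frac1h\int_\ell^\tau\zeta(r)\,dr .$$

**Lemma B.3.** *We have $\|\mathbb E[S-T\mid\tilde Y]\|_2\le\sqrt{2K/h}$ and*
$$\big\|\mathbb E[T\mid\tilde Y]-f(\tilde Y,\tau)\big\|_2\le C\big(\xi\sqrt{K/h}+\xi W/h+z\big).$$

*Proof.* Let $\mathsf B'$ be an independent Brownian motion with $\mathsf B'_h=\sqrt hZ$. For $r\in[\ell,\tau]$, put
$$Y_r=X+\mathsf B'_{r-\ell},\qquad \tilde Y_r=\tilde X+\mathsf B'_{r-\ell},\qquad T_r=\frac{X_0-\tilde Y_r}r .$$
For $r>\ell$, put $S_r=(\tilde X-\tilde Y_r)/(r-\ell)$. Write $\mathbb E_r=\mathbb E[\,\cdot\mid\tilde Y_r]$ and $f_r=f(\cdot,r)$, and define
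$$D(r)=\|\mathbb E_rT_r-f_r(\tilde Y_r)\|_2 .$$
The function $D$ is bounded on $[\ell,\tau]$, since the second moments involved are bounded.

Given $(X_0,Y_r)$, the variable $X$ is Gaussian with mean $Y_r+(r-\ell)(X_0-Y_r)/r$ and covariance at most $(r-\ell)I$. By the chain rule, the conditional law of $\tilde X$ given $(X_0,\tilde Y_r)$ has average relative entropy at most $K$ with respect to this Gaussian kernel. So (F3) gives
$$\|\mathbb E_r[S_r-T_r]\|_2\le\sqrt{2K/(r-\ell)}. \tag{11}$$
Taking $r=\tau$ proves the first claim.

Let $F_r(y)$ be the expectation of $f_\ell$ at the end of the reverse diffusion with drift $f$, run from $y$ at level $r$ down to level $\ell$. Since $(\tau/\ell)^L\le e^\xi\le2$, the field $F_r$ is $2\Lambda$-Lipschitz. We pass from $\mathbb E_rT_r$ to $f_r(\tilde Y_r)$ in four steps.

(i) We have $T_r-T_\ell=(r-\ell)(S_r-T_r)/\ell$. By (11),
$$\|\mathbb E_r[T_r-T_\ell]\|_2\le\Lambda\sqrt{2hK}.$$

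(ii) By the Markov property, the conditional mean of $T_\ell$ given $(X_{r'})_{r'\ge\ell}$ and $\mathsf B'$ is $b^*(X,\ell)-\Delta_\ell/\ell$. Hence
$$\|\mathbb E_r[T_\ell-f_\ell(\tilde X)]\|_2\le\zeta(\ell)+2\Lambda W .$$

(iii) The reverse drift of $\tilde Y$ in (F1) is $\mathbb E_rS_r$. By (5) and (11),
$$\|\mathbb E_rf_\ell(\tilde X)-F_r(\tilde Y_r)\|_2\le2\Lambda\int_\ell^r\Big(\sqrt{\tfrac{2K}{r'-\ell}}+D(r')\Big)dr'\le4\Lambda\sqrt{2hK}+2\Lambda\int_\ell^\tau D .$$

(iv) Applying (5) to $Y$ gives $\|\mathbb E[f_\ell(X)\mid Y_r]-F_r(Y_r)\|_2\le2\Lambda\int_\ell^\tau\zeta$. Also $\mathbb E[b^*(X,\ell)\mid Y_r]=b^*(Y_r,r)$, by differentiating the convolution that defines $p_r$. Since $F_r-f_r$ is $3\Lambda$-Lipschitz,
$$\|F_r(\tilde Y_r)-f_r(\tilde Y_r)\|_2\le2\Lambda\int_\ell^\tau\zeta+\zeta(\ell)+\zeta(r)+3\Lambda W .$$

Adding the four bounds gives
$$D(r)\le A_0+\zeta(r)+2\xi\bar D,\qquad A_0=5\Lambda\sqrt{2hK}+5\Lambda W+2z,\qquad \bar D=\frac1h\int_\ell^\tau D .$$
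Averaging over $r$ gives $\bar D\le2(A_0+z)$. Substituting this at $r=\tau$ gives $D(\tau)\le2(A_0+z)$. The second claim follows from $\Lambda\le\xi/h$. ∎

### B.4 Proof of Theorem 4.1

Let $c$ be an $L$-model that equals $b_0$ below level $\tau(m_0+1)$. Put
$$\eta_c=\mathcal L_b(c)-\mathcal L_b\big((1-a)c+af\big).$$
Expanding the squares in (2) gives $\eta_c/a=\int_{m_0+1}^Me^{m-M}\tau'(m)J(m)\,dm$, where
$$J(m)=(2-a)\|g(\tilde Y)\|_2^2-2\,\mathbb E\big[g(\tilde Y)\cdot(S-f(\tilde Y,\tau))\big],\qquad g=(c-f)(\cdot,\tau).$$

**One level.** Let $u=\|c-b^*\|_\tau$ and $Q=u^2+K/h+W^2/h^2+z^2/\xi^2$. By (9), both $\|g\|_\tau$ and $\|g(\tilde Y)\|_2$ are within $z+2\xi W/h\le3\xi\sqrt Q$ of $u$.

Split $S-f=(S-T)+(T-f)$. Bound the first part by Lemma B.2, and the second by Cauchy–Schwarz and Lemma B.3. Since $a\le\xi$,
$$J(m)\ge u^2-\frac{2K}{eh}-C_0\,\xi\,Q, \tag{12}$$
where $C_0$ does not depend on $\beta$. We now set $C_1=2C_0$ and fix $\beta$ so that $(45C_1+17)\beta\le1/56$.

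Multiply (12) by $\tau'(m)$. By (8) and Lemma B.1, we have $\tau'(m)W^2/h^2\le2U_b(j)^2$. Also $\xi\le2\beta/m$, and
$$\Big(1-\frac1{6j}\Big)\Big(1+\frac{C_1\beta}j\Big)\le1-\frac1{7j}.$$
Therefore
$$\Big(1-\frac{C_1\beta}m\Big)u_c(m)^2\le\tau'(m)J(m)+\Big(1-\frac1{7j}\Big)\frac{2K(j)}e+\frac{C_1\beta}jU_b(j)^2+CM\tau'(m)z(m)^2. \tag{13}$$

**All levels.** Define $\mathcal V=\mathcal E-C_1\beta\mathcal D$, so that $\mathcal E/2\le\mathcal V\le\mathcal E$. We integrate (13) over $[m_0+1,M]$ against $e^{m-M}=e\cdot e^{j-M}$, and bound the four terms on the right.

The first term gives $\eta_c/a$. By Lemma B.1, Fubini's theorem and (7), the second gives at most
$$\int_{m_0}^M\hat u_b(m)^2\int_{m_0}^me^{j-M}\Big(1-\frac1{7j}\Big)dj\,dm\le\int_{m_0}^Me^{m-M}\Big(1-\frac1{7m}\Big)\hat u_b^2\,dm\le\mathcal E(b)-\Big(\frac17-17\beta\Big)\mathcal D(b).$$
By (6), the third gives at most $16eC_1\beta\,\mathcal D(b)\le44C_1\beta\,\mathcal D(b)$.

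For the fourth, each of the three summands of $z$ has squared integral at most $\operatorname{Err}(f)$ against $\tau'(m)\,dm$. For $\zeta(\ell)$, use $\tau'(m)\le\tau'(m-1)$. For the average, use Jensen's inequality, $\tau'(m)\le h$ and Fubini's theorem. Hence
$$\int_{m_0+1}^M\tau'(m)z(m)^2\,dm\le9\operatorname{Err}(f). \tag{14}$$

The frozen range $[m_0,m_0+1]$ contributes at most $e^{m_0+1-M}\Gamma$ to $\mathcal V(c)$. By the choice of $\beta$, the second and third terms sum to at most $\mathcal V(b)-\mathcal D(b)/8$. Since $\mathcal D\ge\mathcal V/M$, we obtain the contraction
$$\boxed{\ \mathcal V(c)\le\Big(1-\frac1{8M}\Big)\mathcal V(b)+\frac{\eta_c}a+CM\operatorname{Err}(f)+e^{m_0+1-M}\,\Gamma.\ } \tag{15}$$

**Iteration.** Under (3), we have $\eta_c\le\eta=\Gamma e^{-M}$ in every loop. Iterating (15) from $\mathcal V(b_0)\le\Gamma$ gives, for all $k\ge8M^2$,
$$\mathcal E(b_k)\le CM^2\,\Gamma\,e^{\theta M/2-M}.$$
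The levels in $[s,t]$ correspond to $m\ge\theta M$. So the integral in (4) is at most $e^{M-\theta M}\mathcal E(b_k)$. By Lemma B.1 and (7), the same bound holds for $K(\theta M)$, which is at least $\mathrm{KL}(\rho_s^{b_k}\|p_s)$. The left side of (4) is therefore at most $CM^2\Gamma e^{-\theta M/2}$. ∎

### B.5 Proof of Theorem 4.2

Let $f$ minimize $\operatorname{Err}$ over $\mathcal F$. Every model that the algorithm constructs is an $L$-model with denoiser in the ball of radius $R$. The true denoiser also lies in that ball, so we may take $\Gamma=16R^2/s^2$. Set
$$M=\frac4\theta\log\frac{C''\Gamma}{\theta^2\varepsilon},\qquad \eta=\Gamma e^{-M},$$
where $C''$ is a large absolute constant. Since $M^2\le(8/\theta)^2e^{\theta M/4}$, a bound of the form (4) is then at most $\varepsilon$. For large $C_*$, the hypothesis gives $\operatorname{Err}(f)\le\eta$.

**Reusing the data.** The algorithm makes $O(M^4)$ greedy steps, each with at most $|\mathcal F|+1$ outcomes. All its iterates and candidates therefore lie in a deterministic set $\mathcal G$ with $\log|\mathcal G|\le CM^4\log(|\mathcal F|+1)$.

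Fix a loop and a pair $b,c\in\mathcal G$, and form $\widehat{\mathcal L}$ by restoring with $b$. Then $\widehat{\mathcal L}(c)-\widehat{\mathcal L}(f)$ is an average of $n$ independent terms with mean $\mathcal L_b(c)-\mathcal L_b(f)$.

To bound these terms, solve (1) for $X^b_\tau/\tau$. This writes $X^b_\ell$ as the sum of $\ell X_1$, a vector of norm at most $R$, and a centered Gaussian with covariance at most $I$. Moreover,
$$\omega_i\le1,\qquad h\ge\frac1{\alpha M},\qquad |c-f|\le\frac{4R}s,\qquad |f(y,\tau)|\le\frac{2(|y|+R)}s .$$
So each term has sub-Gaussian norm $O_{L,s}(R^2\sqrt{dM})$.

By Hoeffding's inequality and a union bound over loops and pairs, all these averages are within $\eta$ of their means, with probability at least $1-\delta$, once
$$n\ge O_{L,s}(1)\cdot d\,M^5e^{2M}\log(|\mathcal F|/\delta).$$
The hypothesis on $n$ ensures this, because $M^5\le Ce^{M/4}$. We work on this event.

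**The greedy steps.** At each level, the unconstrained minimizer of (2) is $\mathbb E[S\mid\tilde Y]$. By (9) and Lemma B.3,
$$\big\|b(\tilde Y,\tau)-\mathbb E[S\mid\tilde Y]\big\|_2\le C\big(\|b-b^*\|_\tau+\sqrt{K/h}+W/h+z\big).$$
Square this and integrate as in B.4, using Lemma B.1, (6), (7) and (14). For every $L$-model $c$, we get
$$\mathcal L_b(b)-\mathcal L_b(c)\le C\big(\mathcal E(b)+\eta\big). \tag{16}$$

The index $j$ chosen in step 4 satisfies
$$\widehat{\mathcal L}(c_j)-\widehat{\mathcal L}\big((1-a)c_j+af\big)\le\widehat{\mathcal L}(c_j)-\widehat{\mathcal L}(c_{j+1})\le\frac{\widehat{\mathcal L}(c_0)-\widehat{\mathcal L}(c_N)}N .$$
Passing to population losses and using (16) gives $\eta_{b_{k+1}}\le C\mathcal E(b_k)/N+C\eta$. For large $C'$, this yields
$$\frac{\eta_{b_{k+1}}}a\le\frac{\mathcal V(b_k)}{16M}+CM\eta .$$
So (15) is still a contraction, with factor $1-1/(16M)$. After $\lceil16M^2\rceil$ loops, the last part of B.4 gives (4) with a larger absolute constant. ∎

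### B.6 Proof of Theorem 4.3

We use a noisy parity, a standard example of information that noise erases quickly.

**The example.** Let $A^2=Ls/6$, and let $\pi_0$ be uniform on $\{-A,A\}^d$. Put $\chi(x)=\prod_i\operatorname{sign}(x_i)$. For $v\in[0,\frac12]$, define $\pi_0^v=(1+v\chi)\pi_0$, and set $p_0=\pi_0^{1/2}$. Then
$$\pi^v_\tau=(1+v\Psi_\tau)\pi_\tau,\qquad \Psi_\tau(y)=\prod_i\tanh(Ay_i/\tau).$$

Under $\pi$, the posterior of $X_0$ is a product measure with covariance at most $A^2I$. Under $\pi^v$, the posterior has density at most $3$ with respect to this product measure, so its covariance is at most $3A^2I$. Since
$$\nabla^2\log\pi^v_\tau=-I/\tau+\operatorname{Cov}(X_0\mid X_\tau)/\tau^2$$
and $3A^2/\tau\le L$ for $\tau\ge s/2$, the score of every $\pi^v$ is an $L$-model.

Put $\gamma=A^2/\tau$ and $\kappa_\tau=\mathbb E\tanh^2(\gamma+\sqrt\gamma Z_1)$. Under $\pi_\tau$, the function $\Psi_\tau$ has mean zero and second moment $\kappa_\tau^d$. A Gaussian change of measure gives
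$$1-\kappa_\tau=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma Z_1).$$
The expectation decreases in $\gamma$, so $1-\kappa_t\ge\lambda(1-\kappa_s)$. Bernoulli's inequality then gives $\kappa_t\le\kappa_s^\lambda$.

Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $H^2\le\mathrm{KL}$. For $|x|\le\frac12$, we have $(\sqrt{1+x}-1)^2\ge x^2/5$ and $-\log(1+x)\le-x+x^2$. Hence
$$H^2(p_s,\pi_s)\ge\kappa_s^d/20,\qquad \iota:=\mathrm{KL}(\pi_t\|p_t)\le\kappa_t^d/4 .$$
Let $d$ be the largest integer with $\kappa_s^d>180\varepsilon$. Then $d=O(\log(1/\varepsilon))$, and
$$H(p_s,\pi_s)>3\sqrt\varepsilon,\qquad \iota\le(180\varepsilon/\kappa_s)^\lambda. \tag{17}$$

**Part 1.** Let $\Pi$ be the law on $[0,t]$ of Brownian motion started from $\pi_0$. Let $\mathbb Q_k$ be the law of the path obtained by restoring $p_t$ with $b_k$. Then $\mathrm{KL}(\Pi\|\mathbb Q_0)=\iota$.

Under $\mathbb Q_k$, the path on $[\ell_k,t]$ given its value at $t$ has the conditional law of Brownian motion started from $\nu_k$. Below $\ell_k$, it has the same reverse transitions as $\Pi$. The chain rule and data processing give
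$$\mathrm{KL}(\Pi\|\mathbb Q_k)\le\iota+\mathrm{KL}(\pi_{\ell_k}\|\nu_k)\le\iota+\mathrm{KL}(\Pi\|\mathbb Q_{k-1}).$$
Thus $H^2(\rho^{b_k}_s,\pi_s)\le(k+1)\iota$. If $\mathrm{KL}(\rho^{b_k}_s\|p_s)\le\varepsilon$, then (17) forces $(k+1)\iota>4\varepsilon$. Hence $k=\Omega(\varepsilon^{1-\lambda})$.

For EM, the iterates are invariant under flipping any even number of signs. So they have the form $\pi_0^{v_k}$, with $v_0=0$ and
$$v_{k+1}=\mathbb E_{p_t}\frac{v_k+\Psi_t}{1+v_k\Psi_t}.$$
This map is increasing in $v_k$, is positive at $0$, and fixes $\frac12$. Therefore $v_k\in[0,\frac12]$, and every iterate is an $L$-model.

**Part 2.** For small $\varepsilon$ we have $\iota\le\varepsilon$, so $H(p_t\mathsf K,\pi_t\mathsf K)\le\sqrt\varepsilon$ for every kernel $\mathsf K$. By (17), no kernel succeeds for both $p$ and $\pi$. A successful procedure therefore forces the total variation between $p_t^{\otimes n}$ and $\pi_t^{\otimes n}$ to be at least $1/3$. Pinsker's inequality gives $n\iota\ge2/9$, so $n=\Omega(\varepsilon^{-\lambda})$. ∎
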